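\documentclass[letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp Random Walk Guarantees for Kernel Hamiltonian Monte Carlo\\
with Noisy Targets and Continuing Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a quantitative comparison between \emph{Kernel Hamiltonian Monte Carlo (KMC)} and the Random Walk Metropolis algorithm. It holds in every dimension, for every target density, every non-negative unbiased estimator of that density, and every leapfrog step size. For each test function, $n^{1+o(1)}$ stationary iterations of KMC are as accurate as $n$ iterations of the random walk, up to a factor of six in mean squared error. A spectral gap $\gamma$ is inherited up to a factor $\exp(-O(\sqrt{\log(1/\gamma)}))$, and we determine the optimal constant in this exponent. Both KMC lite and KMC finite are geometrically ergodic exactly when the random walk is. This equivalence uses analyticity of the kernel, and fails for general smooth surrogates. We also obtain total variation rates when adaptation never stops.
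\end{abstract}

\section{Introduction}

The error of a Markov Chain Monte Carlo (MCMC) estimate is governed by the speed at which the chain forgets its past. A sampler that learns its proposal can gain a great deal when learning succeeds. Since success is hard to verify, one also needs to know how much can be lost when it fails.

Kernel Hamiltonian Monte Carlo, due to Strathmann et al.\ \cite{kmc}, is such a sampler. It fits a surrogate $f$ for the log target to the chain history, and runs Hamiltonian Monte Carlo (HMC) \cite{neal} with the force $\nabla f$. The target enters only through an unbiased estimate in the acceptance step. The surrogate is a sum of Gaussian kernels (\emph{KMC lite}) or of random Fourier features (\emph{KMC finite}). The convergence theorem \cite[Prop.\ 3]{kmc} states that KMC lite is geometrically ergodic for one-dimensional targets with log-concave tails, if $\nabla f$ is bounded and vanishes at infinity, and if adaptation stops after a fixed time.

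This leaves the intended applications uncovered. They are multivariate and have noisy densities, whereas the proof evaluates the target exactly. With noise, geometric ergodicity itself often fails \cite{av,ll}, so slower rates matter too. Furthermore, the force in KMC finite does not vanish at infinity, and the proposed algorithm adapts infinitely often.

In this paper, we replace assumptions on the target by an inequality between the transition operators of KMC and of the random walk. Its constants involve neither the target nor the noise. It transfers spectral gaps, polynomial rates, and finite-sample errors of individual test functions. The loss in the spectral gap is optimal up to a constant factor, and at the usual random walk scaling the constants do not grow with the dimension.

Two further arguments are needed to treat the full algorithm. First, several leapfrog steps can focus many momenta onto one position, so that the proposal need not have a bounded density, or any density. We control this effect for both kernel estimators and obtain a reverse inequality. Second, we turn the spectral gap into a drift condition that is uniform over all surrogates. This gives a convergence rate for the adaptive algorithm of \cite{kmc}, and a geometric rate for a variant that refits at every iteration on the older half of its history.

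Examples show that our loss factor is attained, and that the reverse inequality is false without analyticity.

\section{Background and Previous Work}

Let $\pi$ be any probability density on $\R^d$. It may vanish, and may be discontinuous or unbounded. At each $x$ we can draw an estimate $\hat\pi(x)\ge0$ from a probability kernel $Q_x$ with mean $\pi(x)$. Exact evaluation is the case $Q_x=\delta_{\pi(x)}$. A Pseudo-Marginal chain \cite{ar} stores its current estimate $w$. Its state is $z=(x,w)\in\Z:=\R^d\times(0,\infty)$, and its invariant law
\[
\Pi(dx,dw)=w\,Q_x(dw)\,dx
\]
has marginal $\pi$. The algorithms do not use the normalisation of $\pi$.

We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$. The functions of mean zero form $L_0^2(\Pi)$. For self-adjoint operators, $A\preceq B$ means that $\langle g,Ag\rangle\le\langle g,Bg\rangle$ for all $g$. The \emph{(absolute) spectral gap} of a $\Pi$-reversible kernel $P$ is $\gamma(P):=1-\|P\|_{L_0^2\to L_0^2}$. We call $P$ \emph{geometrically ergodic} if $\|P^t(z,\cdot)-\Pi\|_\TV\le C(z)\rho^t$ for some $\rho<1$ and some $\Pi$-almost everywhere finite $C$.

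\paragraph{Kernel Hamiltonian Monte Carlo}
Let the force $F=\nabla f$ be continuously differentiable, with
\begin{equation}
|F(x)|\le M,\qquad\|DF(x)\|_{\mathrm{op}}\le\Lambda\qquad\text{for all }x.\label{eq:force}
\end{equation}
No relation between $F$ and $\pi$ is assumed. From $(x,w)$, KMC draws $p\sim\varphi$ and takes $L$ leapfrog steps of size $\epsilon$ with force $F$, arriving at $(y,p')$. It then draws $w'\sim Q_y$, and moves to $z'=(y,w')$ with probability
\[
\min\left\{1,\frac{w'\varphi(p')}{w\varphi(p)}\right\}.
\]
We denote this $\Pi$-reversible kernel by $P$ or $P_F$, and put
\[
T:=L\epsilon,\qquad m:=MT/2,\qquad\kappa:=\Lambda T^2.
\]
The choice $F=0$ gives the Random Walk Metropolis kernel $R$ with proposal $\mathcal N(x,T^2I)$ and the same estimator $\hat\pi$.

\paragraph{Ergodicity of HMC}
For HMC with exact densities and exact gradients, geometric ergodicity in $\R^d$ is established in \cite{lbbg,dms} under conditions on the growth and shape of the potential. In \cite{dms}, irreducibility at every step size is derived for sublinear forces by degree theory. We use the same surjectivity of the map from momenta to positions. Analyticity is used in \cite{dgksv} to exclude degenerate trajectories of the No-U-Turn Sampler. Our converse needs a quantitative form of non-degeneracy, uniform in the starting point.

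\paragraph{Comparison with random walks}
For $L=1$ the proposal is Gaussian with a bounded drift. Such chains are geometrically ergodic on smooth super-exponential targets with regular contours \cite{atchade}. The closest work to ours is that of Sherlock and Lee \cite{sl}. They compare conductances after discarding a set of proposals of small probability, and deduce that a Gaussian proposal with bounded drift gives a right spectral gap exactly when the random walk does. We owe the truncation idea to them. We apply it to quadratic forms, which avoids the square in Cheeger's inequality, controls both ends of the spectrum, and remains informative without a gap. For subgeometric rates we follow the weak Poincar\'e approach of \cite{wpi}.

\paragraph{Adaptive MCMC}
Vanishing adaptation gives convergence when combined with a stability condition on the family of kernels \cite{rr07}. Rates are available under simultaneous drift conditions \cite{aa,br}. For KMC, the task is to prove such stability for surrogates that may point in the wrong direction, knowing only that the random walk converges geometrically.

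\section{Kernel Induced Dynamics versus Random Walks}\label{sec:comparison}

The initial and final momenta of a kernel induced trajectory both lie within distance $m$ of its average velocity $(y-x)/T$. Consequently, KMC can reproduce every random walk move, at a cost that depends on the length of the move. For $\eta\in(0,1]$ and $\ell=\log(4/\eta)$, define
\begin{equation}
K(\eta):=\exp\left(m\sqrt{2\ell}+\frac{m^2}2+\frac{\kappa d}6+\Delta\right),\qquad
\Delta:=\begin{cases}\min\{m\sqrt d,\;2\kappa(d+\ell)\}&\text{if }\kappa\le1,\\ m\sqrt d&\text{if }\kappa>1.\end{cases}\label{eq:K}
\end{equation}
As $\eta\to0$, this grows more slowly than every positive power of $1/\eta$. Our central inequality is proved in Appendix \ref{app:comparison}.

\begin{prop}\label{prop:comparison}
Assume \eqref{eq:force}. For all $d$, $\pi$, $\hat\pi$, $L$, $\epsilon$ and $\eta\in(0,1]$, and for both choices of sign,
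\begin{equation}
I-R\;\preceq\;K(\eta)\,(I\pm P)+\eta I.\label{eq:main}
\end{equation}
\end{prop}

\paragraph{Geometric, polynomial and finite-sample rates}
For a stationary chain $(Z_t)$ with kernel $P$, write
\[
\err_P(g,n):=\E\Big(\frac1n\sum_{t=1}^ng(Z_t)-\Pi g\Big)^2,\qquad
\beta_P(n):=\sup_{|g|\le1}\|P^ng-\Pi g\|^2.
\]
The following consequences are derived in Appendix \ref{app:rates}.

\begin{prop}\label{prop:rates}
Assume \eqref{eq:force}, and let $n,N$ be positive integers.
\begin{enumerate}
\item[(a)] If $R$ is geometrically ergodic, then so is $P$. In this case $\gamma:=\gamma(R)>0$, and
\[
\gamma(P)\ge\frac{\gamma}{2K(\gamma/2)}\ge c\,\gamma\exp\left(-m\sqrt{2\log(1/\gamma)}\right),
\]
where $c>0$ depends only on $d,m,\kappa$.
\item[(b)] If $N\ge nK(1/n)/2$, then $\err_P(g,N)\le6\,\err_R(g,n)$ for every $g\in L^2(\Pi)$.
\item[(c)] We have
\[
\beta_P(N)\le2\beta_R(n)+\exp\left(-\frac{N}{4nK(1/(8n))}\right).
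\]
In particular, $\beta_R(n)=O(n^{-\nu})$ implies $\beta_P(n)=O(n^{-\nu'})$ for all $0<\nu'<\nu$.
\end{enumerate}
\end{prop}

Parts (b) and (c) assume no ergodicity at all. They apply to heavy-tailed targets, unbounded importance weights, and Approximate Bayesian Computation.

\section{A Converse for Both Kernel Estimators}\label{sec:converse}

We next ask whether KMC can be geometrically ergodic when the random walk is not. Under \eqref{eq:force} alone it can, see Section \ref{sec:examples}. The two estimators of \cite{kmc} have additional structure that excludes this.

\subsection{Uniformly Analytic Forces}\label{sec:analytic}

Fix $r_0,M_0>0$. Let $\mathcal A$ be the class of forces $F:\R^d\to\R^d$ that extend holomorphically to the strip $\{\zeta\in\mathbb C^d:|\mathrm{Im}\,\zeta|<r_0\}$ and satisfy $|F|\le M_0$ there. By Cauchy's estimates, \eqref{eq:force} holds on $\mathcal A$ with common $M$ and $\Lambda$.

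\paragraph{KMC lite}
For a sub-sample $\bar x_1,\dots,\bar x_n$ of the history, \cite[Prop.\ 1]{kmc} takes
\[
f(x)=\sum_{i=1}^n\theta_ie^{-|x-\bar x_i|^2/\sigma},\qquad\theta=-\frac\sigma2(\Gamma+\lambda I)^{-1}b.
\]
Here $\Gamma$ is a sum of Gram matrices, and $b_i=\sum_je^{-u_{ij}}(2u_{ij}-d)$ with $u_{ij}=|\bar x_i-\bar x_j|^2/\sigma$. Hence $|b_i|\le nd$ and $\sum_i|\theta_i|\le\sigma n^2d/(2\lambda)$. The gradient of each Gaussian is entire, and is bounded on the strip independently of its centre.

\paragraph{KMC finite}
With a fixed vector $\phi_x$ of cosine features, \cite[Prop.\ 2]{kmc} takes $f(x)=\theta^\top\phi_x$ and $\theta=(\Gamma+\lambda I)^{-1}b$. Now $\Gamma$ is an average of positive semi-definite matrices, and $-b$ is the average over the history of the Laplacian of $\phi_x$. This Laplacian is bounded, and therefore so is $\theta$. The gradients of the features are entire and bounded on the strip.

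Thus, for fixed $n$, $\sigma$, $\lambda>0$ and features, \emph{all forces that either estimator can produce lie in a single class $\mathcal A$}, whatever the chain history.

\subsection{Equivalence with the Random Walk}

For analytic forces, only a small fraction of the momenta can be strongly focused. This leads to the next result, proved in Appendix \ref{app:converse}.

\begin{prop}\label{prop:converse}
There are $C,\nu<\infty$, depending only on $d,L,\epsilon,r_0,M_0$, such that for all $F\in\mathcal A$, all $\pi$ and $\hat\pi$, and all $\eta\in(0,1]$,
\[
I-P\preceq C\eta^{-\nu}(I-R)+\eta I,\qquad\text{and}\qquad\gamma(R)\ge C^{-1}\big(\gamma(P)/2\big)^{\nu+1}.
\]
In particular, for any fixed fitted surrogate and any $L$ and $\epsilon$, KMC lite and KMC finite are geometrically ergodic if and only if $R$ is.
\end{prop}

\section{Kernel Hamiltonian Monte Carlo with Continuing Adaptation}\label{sec:adaptive}

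Now let the force $F_t\in\mathcal A$ depend on the history, and draw $Z_{t+1}\sim P_{F_t}(Z_t,\cdot)$. In this section $(L,\epsilon)$ may be drawn independently at each iteration, from any fixed law under which $L\epsilon$ lies in a compact interval $[T_-,T_+]\subset(0,\infty)$. Then $P_F$ denotes the resulting mixture, and $R$ may have any fixed scale $T>0$.

\paragraph{Vanishing adaptation}
This is the scheme of \cite[Algorithm 1]{kmc}. After $Z_t$ is generated, a fresh coin $\xi_t$ equals one with probability $a_t$, where $a_t\to0$. If $\xi_t=1$, the force $F_t$ is refitted to the history. Otherwise $F_t=F_{t-1}$.

\paragraph{Lagged adaptation}
Here $F_t$ is any measurable function of $Z_0,\dots,Z_{\lfloor t/2\rfloor}$ and of independent random seeds, such as sub-sample indices. It may change at every iteration. Separating the training data from the current state in order to retain a Markov property is a familiar device, c.f.\ \cite{cv}.

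Both schemes are analysed in Appendix \ref{app:adaptive}.

\begin{prop}\label{prop:adaptive}
Assume that $R$ is geometrically ergodic. There are $s>0$, $\rho<1$ and $C<\infty$ such that the following hold for $\Pi$-almost every starting point $Z_0=(x,w)$ and all $t\ge1$.
\begin{enumerate}
\item[(a)] Under vanishing adaptation, with $C$ depending also on the schedule,
\[
\|\mathrm{Law}(Z_t)-\Pi\|_\TV\le C(1+w^{-s})\Big(\rho^t+\sum_{k=1}^{t-1}\rho^{t-k}a_k\Big).
\]
\item[(b)] Under lagged adaptation, $\|\mathrm{Law}(Z_t)-\Pi\|_\TV\le C(1+w^{-s})\rho^t$.
\end{enumerate}
\end{prop}

For $a_t=t^{-\nu}$, part (a) gives the rate $O(t^{-\nu})$. If adaptation stops at a fixed time, it gives a geometric rate.

\section{Examples}\label{sec:examples}

We first combine our results with known facts about random walks, and then show where they cannot be improved. Proofs of the two propositions below are in Appendix \ref{app:examples}.

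\paragraph{Light Tails in Any Dimension}
On the one-dimensional targets of \cite[Prop.\ 3]{kmc}, the random walk is geometrically ergodic, c.f.\ \cite[Thm.\ 3.2]{mt96}. That result is therefore contained in Proposition \ref{prop:adaptive}(a). In $\R^d$, the exact random walk is geometrically ergodic if $\pi$ is positive and continuously differentiable, and
\[
\lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad
\limsup_{|x|\to\infty}\frac{x}{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0,
\]
see \cite[Thm.\ 4.3]{jh}. The Gaussian random walk keeps this property when $\hat\pi/\pi$ is uniformly bounded \cite{av}. Proposition \ref{prop:adaptive} covers KMC lite and KMC finite in all these cases.

\paragraph{Wrong Surrogates in High Dimensions}
Let $\pi$ be evaluated exactly, and let the eigenvalues of the Hessian of $-\log\pi$ lie in a fixed compact subinterval of $(0,\infty)$. For $T=d^{-1/2}$, the gap $\gamma(R)$ is of order $1/d$ \cite[Thm.\ 1]{alpw}. Suppose that $M=O(\sqrt d)$ and $\Lambda=O(1)$, which are the typical sizes of the true gradient and Hessian. Then $m$ and $\kappa d$ are bounded, and Proposition \ref{prop:rates}(a) gives
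\[
\gamma(P)\ge d^{-1}e^{-O(\sqrt{\log d})},
\]
regardless of the direction of the force.

\paragraph{Two Modes: The Loss is Optimal}
The last bound in Proposition \ref{prop:rates}(a) is attained up to a constant factor.

\begin{prop}\label{prop:sharp}
Let $d=1$ and $F\equiv M$, and fix $L$ and $\epsilon$. There are exactly evaluated targets with arbitrarily small $\gamma=\gamma(R)>0$ for which
\[
\gamma(P)\le2e^{3m}\,\gamma\exp\left(-m\sqrt{2\log(1/\gamma)}\right).
\]
\end{prop}

\paragraph{Focusing: Smoothness is not Enough}
Two leapfrog steps can land exactly on narrow modes that a random walk misses.

\begin{prop}\label{prop:focus}
Let $d=1$, $L=2$ and $\epsilon=1$. There are a periodic $f\in C^\infty(\R)$ and an exactly evaluated target for which $P$ is geometrically ergodic and $R$ is not.
\end{prop}

\section{Discussion}

We have shown that KMC inherits the rates of the random walk up to a subpolynomial loss, with no assumption on the target or on the noise. For both kernel estimators, the two samplers are geometrically ergodic on the same problems, and on those problems adaptation can continue indefinitely.

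These are guarantees for arbitrarily poor surrogates. They do not explain the acceleration that an accurate surrogate gives in practice. Other open questions are the best exponent in Proposition \ref{prop:converse}, which we obtain by compactness, the sharpness of Proposition \ref{prop:adaptive}(a), and rates for continuing adaptation when the random walk is subgeometric.

\begin{thebibliography}{99}\small
\bibitem{kmc} H. Strathmann, D. Sejdinovic, S. Livingstone, Z. Szab\'o, and A. Gretton. Gradient-free Hamiltonian Monte Carlo with efficient kernel exponential families. In \emph{NIPS}, 2015. arXiv:1506.02564.
\bibitem{neal} R. M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 2011.
\bibitem{av} C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{ll} A. Lee and K. {\L}atuszy\'nski. Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. \emph{Biometrika}, 101, 2014.
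\bibitem{ar} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 37, 2009.
\bibitem{lbbg} S. Livingstone, M. Betancourt, S. Byrne, and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli}, 25, 2019.
\bibitem{dms} A. Durmus, \'E. Moulines, and E. Saksman. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. \emph{Ann. Statist.}, 48, 2020.
\bibitem{dgksv} A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.
\bibitem{atchade} Y. F. Atchad\'e. An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. \emph{Methodol. Comput. Appl. Probab.}, 8, 2006.
\bibitem{sl} C. Sherlock and A. Lee. Variance bounding of delayed-acceptance kernels. \emph{Methodol. Comput. Appl. Probab.}, 24, 2022. arXiv:1706.02142.
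\bibitem{wpi} C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50, 2022.
\bibitem{rr07} G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.}, 44, 2007.
\bibitem{aa} C. Andrieu and Y. F. Atchad\'e. On the efficiency of adaptive MCMC algorithms. \emph{Electron. Commun. Probab.}, 12, 2007.
\bibitem{br} A. Brown and J. S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, 2024.
\bibitem{cv} D. Chauveau and P. Vandekerkhove. Improving convergence of the Hastings--Metropolis algorithm with an adaptive proposal. \emph{Scand. J. Statist.}, 29, 2002.
\bibitem{mt96} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.}, 24, 1996.
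\bibitem{jh} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.}, 85, 2000.
\bibitem{alpw} C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2211.08959.
\bibitem{bax} P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{rr97} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.}, 2, 1997.
\bibitem{rt96} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika}, 83, 1996.
\bibitem{gmm} M. P. Gualdani, S. Mischler, and C. Mouhot. Factorization of non-symmetric operators and exponential $H$-theorem. \emph{M\'em. Soc. Math. Fr.}, 153, 2017.
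\bibitem{ccw} A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12, 1999.
\bibitem{meyn} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.
\end{thebibliography}

\part*{Appendix}

Section \ref{app:comparison} proves the operator inequality of Proposition \ref{prop:comparison}, and Section \ref{app:rates} converts it into the rates of Proposition \ref{prop:rates}. Section \ref{app:converse} treats the converse, Section \ref{app:adaptive} the adaptive algorithms, and Section \ref{app:examples} the two examples. The constants $c,C>0$ may change from line to line.

\appendix

\section{Comparison with the Random Walk}\label{app:comparison}

\paragraph{Notation}
Starting from $(x_0,p)=(x,p)$, the leapfrog positions and the final momentum are
\begin{align}
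x_k&=x+k\epsilon p+\epsilon^2\Big(\frac k2F(x_0)+\sum_{i=1}^{k-1}(k-i)F(x_i)\Big),\label{eq:pos}\\
p'&=p+\epsilon\Big(\frac12F(x_0)+\sum_{i=1}^{L-1}F(x_i)+\frac12F(x_L)\Big).\label{eq:mom}
\end{align}
Put $y=x_L$ and $v=v_x(p):=(y-x)/T$. The map $S(x,p):=(y,-p')$ is a volume-preserving involution \cite{neal}, and it sends $v$ to $-v$. The accepted moves of $P$ form the sub-Markov kernel
\begin{equation}
P^\acc g(z)=\iint\min\Big\{\varphi(p),\frac{w'}w\varphi(p')\Big\}\,g(y,w')\,Q_y(dw')\,dp.\label{eq:acc}
\end{equation}
The measure $\mu_P(dz,dz'):=\Pi(dz)P^\acc(z,dz')$ is the image of
\begin{equation}
\min\{w\varphi(p),w'\varphi(p')\}\,Q_x(dw)\,Q_y(dw')\,dx\,dp.\label{eq:flow}
\end{equation}
It is symmetric, by the change of variables $S$. It remains so if $(x,p)$ is restricted to an $S$-invariant set.

For a symmetric measure $\mu$, let $\cE^\pm_\mu(g):=\frac12\int(g(z)\pm g(z'))^2\,\mu(dz,dz')$. Then
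\begin{equation}
\langle g,(I-P)g\rangle=\cE^-_{\mu_P}(g),\qquad\langle g,(I+P)g\rangle\ge\cE^+_{\mu_P}(g).\label{eq:forms}
\end{equation}
Moreover,
\begin{equation}
\cE^\pm_\mu(g)\le2\delta\|g\|^2\quad\text{whenever the marginal of $\mu$ is at most $\delta\Pi$}.\label{eq:small}
\end{equation}

\begin{lem}\label{lem:leap}
Assume \eqref{eq:force} and fix $x$.
\begin{enumerate}
\item[(i)] We have $|p-v|\le m$ and $|p'-v|\le m$, and $v_x$ maps $\R^d$ onto $\R^d$.
\item[(ii)] Let $J:=\sinh(\sqrt\kappa)/\sqrt\kappa\le e^{\kappa/6}$, with $J=1$ if $\kappa=0$. Then $\|Dv_x-I\|_{\mathrm{op}}\le J-1$ and $\|\partial p'/\partial p-I\|_{\mathrm{op}}\le\kappa J/2$.
\item[(iii)] Let $G\subseteq\R^d\times\R^d$ be measurable. If $\min\{\varphi(p),\varphi(p')\}\ge e^{-b}\varphi(v)$ for every trajectory with $(x,y)\in G$, then
\[
P^\acc(z,dz')\ge e^{-b-\kappa d/6}\,\one_G(x,y)\,R^\acc(z,dz').
\]
\end{enumerate}
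\end{lem}
\begin{proof}
(i) For $k=L$, the coefficients in the bracket of \eqref{eq:pos} sum to $L^2/2$. Hence $|v-p|\le m$, and applying this at $S(x,p)$ gives $|v-p'|\le m$. For a given $v^*$, the map $p\mapsto v^*+p-v_x(p)$ sends the closed ball of radius $m$ around $v^*$ into itself. Brouwer's theorem provides a fixed point, at which $v_x(p)=v^*$.

(ii) Let $\varsigma_k:=\sinh(k\epsilon\sqrt\Lambda)/\sqrt\Lambda$, or $k\epsilon$ if $\Lambda=0$. Then $\varsigma_0=0$, $\varsigma_1\ge\epsilon$, and
\[
\varsigma_{k+1}-2\varsigma_k+\varsigma_{k-1}=2\big(\cosh(\epsilon\sqrt\Lambda)-1\big)\varsigma_k\ge\epsilon^2\Lambda\varsigma_k.
\]
Summing twice gives $\varsigma_k\ge k\epsilon+\epsilon^2\Lambda\sum_{i<k}(k-i)\varsigma_i$. Differentiating \eqref{eq:pos} and using induction, we obtain $\|\partial x_k/\partial p-k\epsilon I\|_{\mathrm{op}}\le\varsigma_k-k\epsilon$. The case $k=L$ is the first claim. By convexity of $\sinh$, we also have $\|\partial x_k/\partial p\|_{\mathrm{op}}\le\varsigma_k\le k\epsilon J$. Inserting this into the derivative of \eqref{eq:mom} gives the second claim.

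(iii) The map $v_x$ is onto, and $|\det Dv_x|\le J^d$. For $h\ge0$, the area formula therefore gives $\int h(v_x(p))\,dp\ge J^{-d}\int h(v)\,dv$. Given $g\ge0$, take
\[
h(v)=\one_G(x,x+Tv)\,\varphi(v)\int\min\{1,w'/w\}\,g(x+Tv,w')\,Q_{x+Tv}(dw').
\]
By \eqref{eq:acc}, $P^\acc g(z)\ge e^{-b}\int h(v_x(p))\,dp$, and the claim follows.
\end{proof}

Since $|p|,|p'|\le|v|+m$, part (iii) shows that for every $r>0$ and every $z$,
\begin{equation}
P^\acc(z,dz')\ge e^{-mr-m^2/2-\kappa d/6}\,\one\{|y-x|\le Tr\}\,R^\acc(z,dz').\label{eq:minor}
\end{equation}

The next lemma is a quadratic form version of the truncation in \cite{sl}. The positivity argument is that of \cite{bax,av}.

\begin{lem}\label{lem:trunc}
We have $R\succeq0$. Let $P$ be a KMC kernel or a mixture of such kernels. Suppose that $P^\acc\ge K^{-1}\one_GR^\acc$ for a symmetric set $G$, and that for every $x$,
\[
\int\one\{(x,x+Tv)\notin G\}\,\varphi(v)\,dv\le\delta.
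\]
Then $I-R\preceq K(I\pm P)+2\delta I$.
\end{lem}
\begin{proof}
Let $q$ be the density of $\mathcal N(0,T^2I)$. For bounded $g$ and $u>0$, the function $g_u(x):=\int g(x,w)\one\{w>u\}Q_x(dw)$ is integrable. Since $q$ is positive definite,
\[
\int g(z)g(z')\,\mu_R(dz,dz')=\int_0^\infty\!\!\iint g_u(x)g_u(y)q(y-x)\,dx\,dy\,du\ge0.
\]
This extends to $g\in L^2(\Pi)$ by continuity. Hence $R\succeq0$ and $\cE^-_{\mu_R}\le\cE^+_{\mu_R}$. For either sign, splitting $\mu_R$ over $G$ and its complement and using \eqref{eq:forms} and \eqref{eq:small} gives
\[
\langle g,(I-R)g\rangle\le\cE^\pm_{\mu_R}(g)\le K\cE^\pm_{\mu_P}(g)+2\delta\|g\|^2\le K\langle g,(I\pm P)g\rangle+2\delta\|g\|^2.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:comparison}}
\begin{proof}
We establish \eqref{eq:main} separately for the two values in the definition of $\Delta$.

\textbf{General step size.} A standard Gaussian vector has norm above $r=\sqrt d+\sqrt{2\ell}$ with probability at most $e^{-\ell}=\eta/4$. Combining \eqref{eq:minor} with Lemma \ref{lem:trunc} gives the result for $\Delta=m\sqrt d$.

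\textbf{The case $\kappa\le1$.} We may assume $m>0$. Now $J-1\le\kappa(\sinh1-1)\le\kappa/5$. By Lemma \ref{lem:leap}, $v_x$ is a diffeomorphism whose inverse is $5/4$-Lipschitz. For fixed $x$, we regard
\[
b_1(v):=p-v,\qquad b_2(v):=p'-v
\]
as functions of $v$. Both are bounded by $m$. Their Lipschitz constants are at most $\frac54\cdot\frac\kappa5$ and $\frac54(\frac\kappa5+\frac{3\kappa}5)$, and so at most $\kappa$.

Define $\tau$ by $1/\tau=2\kappa+m/\sqrt{2\ell}$. Since $\tau\kappa\le1/2$, the map $v\mapsto v-\tau b_i(v)$ is a diffeomorphism with Jacobian at least $(1-\tau\kappa)^d\ge e^{-2\tau\kappa d}$. Changing variables,
\[
1=\int\varphi(v-\tau b_i)\det(I-\tau Db_i)\,dv\ge e^{-2\tau\kappa d-\tau^2m^2/2}\int e^{\tau v\cdot b_i(v)}\varphi(v)\,dv.
\]
Our choice of $\tau$ gives
\[
2\kappa d+\tau m^2/2+\ell/\tau\le m\sqrt{2\ell}+2\kappa(d+\ell)=:u.
\]
By Markov's inequality, each event $\{v\cdot b_i(v)>u\}$ has probability at most $e^{-\ell}$ under $v\sim\varphi$.

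Let $G$ be the set of pairs $(x,y)$ whose unique connecting trajectory has $v\cdot b_1\le u$ and $v\cdot b_2\le u$. Exchanging $x$ and $y$ replaces $(v,p,p')$ by $(-v,-p',-p)$, which exchanges these two conditions. Hence $G$ is symmetric. On $G$, we have $\min\{\varphi(p),\varphi(p')\}\ge e^{-u-m^2/2}\varphi(v)$. Lemma \ref{lem:leap}(iii) and Lemma \ref{lem:trunc}, with $\delta=2e^{-\ell}=\eta/2$, give the result for $\Delta=2\kappa(d+\ell)$.
\end{proof}

\section{Convergence Rates}\label{app:rates}

We start with two standard facts, c.f.\ \cite{rr97,rt96}.

\begin{lem}\label{lem:standard}
A geometrically ergodic $\Pi$-reversible kernel has a positive spectral gap. Moreover, the set $\Z_0:=\{z:R^\acc(z,\Z)\ge\gamma(R)\}$ satisfies $\Pi(\Z_0)=1$.
\end{lem}
\begin{proof}
Suppose that $\|P^t(z,\cdot)-\Pi\|_\TV\le C(z)\rho^t$. If $g$ is bounded, has mean zero, and vanishes outside some set $\{C(z)\le k\}$, then $\langle g,P^{2t}g\rangle=O(\rho^{2t})$. Its spectral measure is therefore supported in $[-\rho,\rho]$, so $\|Pg\|\le\rho\|g\|$. Such $g$ are dense in $L^2_0(\Pi)$.

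Next, suppose that $R^\acc(z,\Z)\le\gamma'<\gamma(R)$ on a set of positive measure. As $\Pi$ has no atoms, this set has subsets $B$ of arbitrarily small positive measure. This contradicts
\[
\gamma(R)\,\Pi(B)(1-\Pi(B))\le\langle\one_B,(I-R)\one_B\rangle\le\gamma'\,\Pi(B).\qedhere
\]
\end{proof}

Let $\mathcal P$ be the set of mixtures of KMC kernels that satisfy \eqref{eq:force} and $L\epsilon\in[T_-,T_+]$. The following lemma is uniform over this set. Negative powers of the density are the classical drift functions of \cite{rt96}; we use the stored estimate instead. The final step is a discrete form of the splitting method in \cite{gmm}.

\begin{lem}\label{lem:drift}
Assume $\gamma:=\gamma(R)>0$. There are $s>0$, $\rho<1$ and $C$, depending only on $\gamma,d,M,\Lambda,T,T_\pm$, with the following properties. The function $V(x,w):=w^{-s}$ satisfies $PV\le2V$ for all $P\in\mathcal P$. If $\Z_1\subseteq\Z_0$ is absorbing for each of $P_1,\dots,P_n\in\mathcal P$, then for $z\in\Z_1$,
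\begin{align}
P_1\cdots P_nV(z)&\le C\rho^nV(z)+Cn^d,\label{eq:drift}\\
\|P_1\cdots P_n(z,\cdot)-\Pi\|_\TV&\le C\rho^n(1+V(z)).\label{eq:tv}
\end{align}
\end{lem}
\begin{proof}
\textbf{A common component.} Choose $r$ so that a $\mathcal N(0,T^2I)$ vector has norm above $r$ with probability at most $\gamma/4$. On the ball of radius $r$, Gaussian densities with scales in $[T_-,T_+]$ are uniformly comparable to $q$. By \eqref{eq:minor}, there is $c_0\in(0,1]$ such that
\[
P^\acc\ge A:=c_0\,\one\{|y-x|\le r\}\,R^\acc\qquad\text{for all }P\in\mathcal P.
\]
Put $\delta:=c_0\gamma/2$ and $\rho_0:=1-\delta$. Lemma \ref{lem:trunc} gives $\gamma(P)\ge\delta$. Also $A(z,\Z)\ge\delta$ for $z\in\Z_0$.

\textbf{The remainder contracts $V$.} Since $|p'|\ge|p|-MT_+$, we have $\int\varphi(p')\,dp\le C_0$ for a constant $C_0\ge1$. By \eqref{eq:acc}, $P(z,\{w'\le uw\})\le C_0u$ for $u<1$. For $0<a\le1/2$, it follows that
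\[
\int\big((w/w')^a-1\big)_+P(z,dz')\le C_0\int_1^\infty u^{-1/a}\,du\le2C_0a.
\]
Set $s:=\delta/(4C_0)\le1/4$. Taking $a=s$ and $a=2s$ shows that $PV\le2V$ and $P(V^2)\le2V^2$. It also shows that the non-negative kernel $W:=P-A$ satisfies
\begin{equation}
W1\le1-\delta,\qquad WV\le(1-\delta+2C_0s)V=(1-\delta/2)V\qquad\text{on }\Z_0.\label{eq:W}
\end{equation}

\textbf{The common component regularises.} Fix $z=(x,w)$, and let $H$ be a product of $k\ge0$ kernels from $\mathcal P$. With respect to $\Pi$, the measure $A(z,\cdot)$ has density
\[
h_z(y,w')=c_0\,\one\{|y-x|\le r\}\,\frac{q(y-x)}{\max\{w,w'\}}.
\]
As $w'/\max\{w,w'\}^2\le1/w$, we have $\|h_z\|^2\le C/w$. The spectral gap now gives
\begin{equation}
|AH(g-\Pi g)(z)|\le C\rho_0^kw^{-1/2}\|g\|.\label{eq:L2}
\end{equation}
If $0\le g\le1$, the left side is also at most one. Using $\min\{1,u\}\le u^{2s}$, we get
\begin{equation}
|AH(g-\Pi g)(z)|\le C\rho_0^{2sk}V(z)\qquad(0\le g\le1).\label{eq:AH1}
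\end{equation}

To bound $AHV$, let $B:=\{(y,w'):|y-x|\le r_1(k+1)\}$, with $r_1$ chosen below. The function $g=\one_B\,(w')^{-1/2}$ satisfies
\[
(\Pi g)^2\le\|g\|^2=\int_BQ_y(dw')\,dy\le C(k+1)^d.
\]
By \eqref{eq:L2}, $AHg(z)\le C(k+1)^{d/2}(1+\rho_0^kw^{-1/2})$. Since $V\one_B=g^{2s}$ and $AH$ is sub-Markov, Jensen's inequality gives
\[
AH(V\one_B)(z)\le C(k+1)^d\big(1+\rho_0^{2sk}V(z)\big).
\]
Outside $B$, we bound $AH$ by a product of $k+1$ kernels from $\mathcal P$. Each satisfies $\int e^{|y-x|}P(z,dz')\le C_1$ uniformly in $z$, by Lemma \ref{lem:leap}(i). Hence $AH(z,B^c)\le(C_1e^{-r_1})^{k+1}$. Choose $r_1$ with $2C_1e^{-r_1}\le1/4$. By Cauchy--Schwarz and $P(V^2)\le2V^2$, we obtain $AH(V\one_{B^c})(z)\le2^{-k}V(z)$. Altogether, for some $\rho_1<1$,
\begin{equation}
AHV\le C\rho_1^kV+C(k+1)^d.\label{eq:AH2}
\end{equation}

\textbf{Conclusion.} Write $W_i=P_i-A$, and expand according to the first use of $A$:
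\[
P_1\cdots P_n=W_1\cdots W_n+\sum_{i=0}^{n-1}W_1\cdots W_i\,A\,P_{i+2}\cdots P_n.
\]
Each $W_i$ keeps the state in $\Z_1$, so \eqref{eq:W} can be iterated. Applying the expansion to $V$ and using \eqref{eq:AH2} bounds $P_1\cdots P_nV$ on $\Z_1$ by
\[
(1-\delta/2)^nV+C\sum_{i=0}^{n-1}\Big[(1-\delta/2)^i\rho_1^{n-i-1}V+(1-\delta)^in^d\Big].
\]
This gives \eqref{eq:drift}. Applying it to $g-\Pi g$ with $0\le g\le1$, and using \eqref{eq:AH1}, gives \eqref{eq:tv} in the same way.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:rates}}
\begin{proof}
(a) Lemma \ref{lem:standard} gives $\gamma>0$. The set $\Z_1:=\{z:P^k(z,\Z_0)=1\text{ for all }k\ge0\}$ is absorbing, and it has full measure by invariance of $\Pi$. Geometric ergodicity follows from \eqref{eq:tv}. On $L_0^2(\Pi)$ we have $I-R\succeq\gamma I$, so \eqref{eq:main} with $\eta=\gamma/2$ gives $K(\gamma/2)(I\pm P)\succeq(\gamma/2)I$ there. This is the first bound. The second follows from $\Delta\le m\sqrt d$ and $\sqrt{2\log(8/\gamma)}\le\sqrt{2\log(1/\gamma)}+\sqrt{2\log8}$.

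(b) Assume $\Pi g=0$. Then $\err_P(g,n)=\langle g,\psi_n(P)g\rangle$, where $\psi_n(u):=n^{-2}\sum_{i,j=1}^nu^{|i-j|}$. We claim that
\begin{equation}
\psi_n(u)\le\frac3{1+n(1-u)}\ \text{ on }[-1,1],\qquad\psi_n(u)\ge\frac1{1+n(1-u)}\ \text{ on }[0,1].\label{eq:psi}
\end{equation}
For $u\ge0$, the upper bound follows from $\psi_n\le1$ and $n(1-u)\psi_n\le1+u$. For $u<0$, it follows from $n\psi_n=1+2\sum_{k=1}^{n-1}(1-k/n)u^k\le1$, where the sum alternates with decreasing terms. For the lower bound with $u<1$, let $\Sigma=(u^{|i-j|})_{i,j\le n}$ be the autoregressive covariance matrix. Then
\[
\one^\top\Sigma^{-1}\one=1+(n-1)\frac{1-u}{1+u}\le1+n(1-u),
\]
and Cauchy--Schwarz gives $(\one^\top\Sigma\one)(\one^\top\Sigma^{-1}\one)\ge n^2$. The case $u=1$ is immediate.

By \eqref{eq:main} with $\eta=1/n$, we have $I+n(I-R)\preceq2\big(I+N(I-P)\big)$. Inversion reverses the order of positive invertible operators. Using \eqref{eq:psi} and $R\succeq0$,
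\[
\err_P(g,N)\le3\langle g,(I+N(I-P))^{-1}g\rangle\le6\langle g,(I+n(I-R))^{-1}g\rangle\le6\,\err_R(g,n).
\]

(c) Write $\cE(g):=\langle g,(I-R)g\rangle$ and $g_\pm:=(I\pm P)g/2$, so that $\cE(g)\le2\cE(g_+)+2\cE(g_-)$. Apply \eqref{eq:main} to $g_+$ with the minus sign, and to $g_-$ with the plus sign. Since $(1+u)^2(1-u)+(1-u)^2(1+u)=2(1-u^2)$ and $\|g_+\|^2+\|g_-\|^2\le\|g\|^2$, this gives
\[
I-R\preceq K(\eta)(I-P^2)+2\eta I.
\]
Take $\eta=1/(8n)$ and $K=K(\eta)$. For $|g|\le1$, put $g_k:=P^kg-\Pi g$ and $e_k:=\|g_k\|^2\le1$. As $|P^kg|\le1$, we have $\|R^ng_k\|^2\le\beta_R(n)$. The inequality $1-u^{2n}\le2n(1-u)$ now yields
\[
e_k\le\beta_R(n)+2n\cE(g_k)\le\beta_R(n)+2nK(e_k-e_{k+1})+e_k/2.
\]
Rearranging,
\[
e_{k+1}-2\beta_R(n)\le\Big(1-\frac1{4nK}\Big)\big(e_k-2\beta_R(n)\big),
\]
and iteration proves the bound. For the last claim, take $n=\lceil N^{\nu'/\nu}\rceil$.
\end{proof}

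\section{The Converse for Analytic Forces}\label{app:converse}

\paragraph{Notation}
Let $j_x(p):=\det Dv_x(p)$. Constants in this section depend only on $d,L,\epsilon,r_0,M_0$. We use the following sublevel set estimate \cite{ccw}. If a smooth function $h$ on an interval satisfies $|h^{(i)}|\ge c$ for some $i\ge1$, then $\{|h|\le\delta\}$ has length at most $C_i(\delta/c)^{1/i}$, where $C_i$ depends only on $i$.

\begin{lem}\label{lem:sublevel}
Uniformly over $F\in\mathcal A$ and $x\in\R^d$, the first and second derivatives of $v_x$ are bounded, and for some integer $k\ge1$ and all $\delta>0$,
\[
\int\one\{|j_x(p)|\le\delta\}\,\varphi(p)\,dp\le C\delta^{1/k}.
\]
\end{lem}
\begin{proof}
On the strip of half the width, $DF$ is bounded by Cauchy's estimates. Since $F$ is real on $\R^d$, we have $|\mathrm{Im}\,F(\zeta)|\le C|\mathrm{Im}\,\zeta|$ there. By induction in \eqref{eq:pos}, there is $r_1>0$ such that for $|\mathrm{Im}\,p|<r_1$, all leapfrog positions stay in that strip and have imaginary part at most $C|\mathrm{Im}\,p|$. Thus $v_x(p)-p$ is holomorphic and uniformly bounded for $|\mathrm{Im}\,p|<r_1$. Consequently $j_x$ is holomorphic and uniformly bounded for $|\mathrm{Im}\,p|<r_1/2$. On $\R^d$, the derivatives of $v_x$ and $j_x$ of any fixed positive order are uniformly bounded.

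By Lemma \ref{lem:leap}(i), the image under $v_x$ of the ball of radius $m+1$ around any $p_0$ contains the unit ball around $p_0$. The area formula gives
\begin{equation}
\int_{|p|\le m+1}|j_x(p_0+p)|\,dp\ge\mathrm{vol}\{|p|\le1\}.\label{eq:mass}
\end{equation}
We claim that there are $k\ge1$ and $c>0$ such that, for all $F,x,p_0$, some directional derivative satisfies $|\partial_e^ij_x(p_0)|\ge c$, with $|e|=1$ and $0\le i\le k$. Otherwise, for each $n$ we could choose $F,x,p_0$ so that all these derivatives up to order $n$ are smaller than $1/n$. By Montel's theorem, a subsequence of the functions $j_x(p_0+\cdot)$ would converge locally uniformly on the strip. The limit would have zero Taylor series at the origin, and so would vanish identically. This contradicts \eqref{eq:mass}.

Derivatives up to order $k+1$ are bounded. Hence $|\partial_e^ij_x|\ge c/2$ on a ball around $p_0$ whose radius $r_2$ does not depend on $F,x,p_0$. Let $\delta<\min\{1,c/2\}$. If $i=0$, the set $\{|j_x|\le\delta\}$ misses this ball. If $i\ge1$, the sublevel set estimate on lines parallel to $e$ shows that it meets the ball in volume at most $C\delta^{1/k}$. Cover $\R^d$ by such balls with centres on a lattice. The suprema of $\varphi$ over these balls are summable, which proves the bound. Larger $\delta$ are covered by increasing $C$.
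\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:converse}}
\begin{proof}
Let $\Psi(x,p):=(x,y)$, so that $|\det D\Psi|=T^d|j_x(p)|$. The map $\Psi\circ S$ is $\Psi$ followed by an exchange of its two components, and $S$ preserves volume. Therefore $|j_x(p)|$ is invariant under $S$, and so is the set
\[
\Omega:=\{(x,p):|v_x(p)|\le r,\ |j_x(p)|>\delta\}.
\]
Take $r=m+\sqrt d+\sqrt{2\log(4/\eta)}$ and $\delta=c\eta^k\le1$ with $c$ small. By Lemma \ref{lem:sublevel}, for every $x$ the momenta with $(x,p)\notin\Omega$ have probability at most $\eta/2$. Split $\mu_P=\mu_1+\mu_2$ by restricting \eqref{eq:flow} to $\Omega$ and to its complement. Both parts are symmetric, and \eqref{eq:small} gives $\cE^-_{\mu_2}(g)\le\eta\|g\|^2$.

For $(x,p)\in\Omega$, the smallest singular value of $Dv_x(p)$ is at least $\delta J^{1-d}$. If $v_x(\tilde p)=v_x(p)$, Taylor's theorem gives $\delta J^{1-d}|\tilde p-p|\le C|\tilde p-p|^2$. Hence the preimages in $\Omega$ of a given $v$ are $c\delta$-separated. They all lie within distance $m$ of $v$, so there are at most $C\delta^{-d}$ of them. By the area formula, for $h\ge0$,
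\[
\int\one_\Omega(x,p)\,h(v_x(p))\,dp\le C\delta^{-d-1}\int h(v)\,dv.
\]
On $\Omega$, both $|p|^2$ and $|p'|^2$ are at least $|v|^2-2mr$. Thus
\[
\min\{w\varphi(p),w'\varphi(p')\}\le e^{mr}\min\{w,w'\}\varphi(v).
\]
It follows that $\mu_1\le C\delta^{-d-1}e^{mr}\mu_R$. Since $e^{mr}\le C/\eta$, the operator inequality holds with $\nu=k(d+1)+1$.

If $\gamma(P)>0$, take $\eta=\gamma(P)/2$ and restrict to $L_0^2(\Pi)$. Together with $R\succeq0$, this gives the bound on $\gamma(R)$. If $P$ is geometrically ergodic, then $\gamma(P)>0$ by Lemma \ref{lem:standard}, and hence $\gamma(R)>0$. The set $\Z_0$ is absorbing for $R$, because $R^\acc(z,\cdot)\ll\Pi$. Thus \eqref{eq:tv} shows that $R$ is geometrically ergodic. The other implication is Proposition \ref{prop:rates}(a). Both kernel estimators are covered by Section \ref{sec:analytic}.
\end{proof}

\section{Ergodicity of Adaptive KMC}\label{app:adaptive}

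\subsubsection*{Proof of Proposition \ref{prop:adaptive}}
\begin{proof}
By Lemma \ref{lem:standard}, $\gamma(R)>0$ and $\Pi(\Z_0)=1$. For $F\in\mathcal A$ and any $(L,\epsilon)$, Lemma \ref{lem:sublevel} shows that $j_x\ne0$ almost everywhere. By the area formula, the proposed position has a Lebesgue density, so $P_F^\acc(z,\cdot)\ll\Pi$ for every $z$. Therefore $\Z_0$ is absorbing for all the kernels $P_F$ at once, and Lemma \ref{lem:drift} applies with $\Z_1=\Z_0$. Fix $Z_0=z\in\Z_0$, and put $e_t:=\E V(Z_t)\le2^tV(z)$.

(a) Choose $n$ so that $C\rho^n\le1/4$ in \eqref{eq:drift}. If $\xi_{t+1}=\dots=\xi_{t+n-1}=0$, the $n$ transitions following time $t$ all use $F_t$. This event contributes at most $\E P_{F_t}^nV(Z_t)\le e_t/4+Cn^d$ to $e_{t+n}$. For $t<k<t+n$, the coin $\xi_k$ is independent of $Z_k$, and $P_FV\le2V$. Hence
\[
\E[\xi_kV(Z_{t+n})]\le2^{t+n-k}a_ke_k\le2^na_ke_t.
\]
Since $a_k\to0$, we obtain $e_{t+n}\le e_t/2+Cn^d$ for all $t$ beyond a threshold that does not depend on $z$. Consequently $\sup_te_t\le C(1+V(z))$.

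Let $g=\one_B-\Pi(B)$ for a measurable set $B$, and define $u_k:=\E[P_{F_k}^{t-k}g(Z_k)]$ for $0\le k<t$. Then $u_{t-1}=\E g(Z_t)$, and $|u_0|\le C\rho^t(1+V(z))$ by \eqref{eq:tv}. For $k\ge1$ we have $u_{k-1}=\E[P_{F_{k-1}}^{t-k}g(Z_k)]$, and $F_k=F_{k-1}$ unless $\xi_k=1$. Using \eqref{eq:tv} again,
\[
|u_k-u_{k-1}|\le2C\rho^{t-k}\,\E[\xi_k(1+V(Z_k))]=2C\rho^{t-k}a_k(1+e_k).
\]
Summing over $k$ proves (a).

(b) Let $k=\lfloor t/2\rfloor$. Given the seeds and $Z_0,\dots,Z_k$, the forces $F_k,\dots,F_{t-1}$ are determined. The conditional law of $Z_t$ is then $P_{F_k}\cdots P_{F_{t-1}}(Z_k,\cdot)$. Lemma \ref{lem:drift} gives
\[
e_t\le C\rho^{t/2}e_k+Ct^d,\qquad\|\mathrm{Law}(Z_t)-\Pi\|_\TV\le C\rho^{t/2}(1+e_k).
\]
For large $t$ we have $C\rho^{t/2}\le1/2$, so induction on the first inequality gives $e_t\le C(1+V(z))(1+t)^d$. Inserting this into the second and increasing $\rho$ proves (b).
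\end{proof}

\section{Details of the Examples}\label{app:examples}

In this section $\hat\pi=\pi$, and we identify $z$ with $x$.

\subsubsection*{Proof of Proposition \ref{prop:sharp}}
\begin{proof}
Let $\pi$ be uniform on $I_0\cup I_1$, where $I_0=[0,T]$, $I_1=[rT,(r+1)T]$ and $r$ is large. The function $g=\one_{I_0}-\one_{I_1}$ has mean zero and norm one. Moves between the intervals have $r-1\le|v|\le r+1$. Hence $E:=\cE^-_{\mu_R}(g)=4\mu_R(I_0\times I_1)$ satisfies
\[
2\varphi(r+1)\le E\le2\varphi(r-1).
\]
In particular, $\gamma\le E\to0$ as $r\to\infty$.

Every element of $L_0^2(\pi)$ has the form $ag+h$, where $h$ has mean zero on each interval. Within an interval, $R$ dominates $\varphi(1)$ times the uniform law. Such moves therefore contribute at least $\varphi(1)\|h\|^2$ to $\cE^-_{\mu_R}(ag+h)$. By \eqref{eq:small} and $(u+u')^2\ge u^2/2-u'^2$, moves between the intervals contribute at least $a^2E/2-2\varphi(r-1)\|h\|^2$. As $R\succeq0$, we conclude for large $r$ that $\gamma\ge E/2\ge\varphi(r+1)$. This implies $\sqrt{2\log(1/\gamma)}\le r+2$.

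For the constant force, $p=v-m$ and $p'=v+m$. Since $\pi$ is constant on its support, \eqref{eq:flow} gives $\mu_P=e^{-m|v|-m^2/2}\mu_R$. Thus
\[
\gamma(P)\le\cE^-_{\mu_P}(g)\le e^{-m(r-1)}E\le2e^{3m}\gamma\exp\left(-m\sqrt{2\log(1/\gamma)}\right).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:focus}}
\begin{proof}
Let $F$ be smooth, odd and $\frac12$-periodic, with $F(x)=-2x$ for $|x|\le1/8$. Its primitive $f$ is periodic, and \eqref{eq:force} holds. For a constant $b>1$ chosen below, let
\[
\pi\propto\sum_{k\ge0}b^{-k}\one_{I_k},\qquad I_k:=[k-2^{-k-2},\,k+2^{-k-2}].
\]
The intervals have finite total length. Hence the probability that a random walk proposal from $I_k$ lands in their union tends to zero as $k\to\infty$, uniformly over $I_k$. By Lemma \ref{lem:standard}, $\gamma(R)=0$ and $R$ is not geometrically ergodic.

For KMC, \eqref{eq:pos} gives $x_1=x+p+F(x)/2$ and $y=2x_1-x+F(x_1)$. Let $x=k+u\in I_k$ with $k\ge1$. The momenta with $|x_1-(k-\frac12)|\le1/8$ form an interval of length $1/4$. All of them lead to the same point $y=k-1-u\in I_{k-1}$. These trajectories have $|v|\le1$, and so $|p|,|p'|\le m+1$. By \eqref{eq:acc},
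\[
P(x,I_{k-1})\ge c_1:=\varphi(m+1)/4.
\]
Put $V:=b^{k/2}$ on $I_k$, and recall that $\int\varphi(p')\,dp\le C_0$. Neither $c_1$ nor $C_0$ depends on $b$. A move from $I_k$ to $I_{k+i}$ multiplies $V$ by $b^{i/2}$, and its weight in \eqref{eq:acc} is at most $b^{-i}\varphi(p')$. Therefore
\[
\frac{PV}{V}\le1-c_1(1-b^{-1/2})+C_0b^{-1/2}\ \text{ outside }I_0,\qquad PV\le1+C_0\ \text{ on }I_0.
\]
For large $b$, the first bound is a constant smaller than one. By \eqref{eq:minor}, the chain on $\bigcup_kI_k$ is $\pi$-irreducible, and $P(x,dy)\ge c\,dy$ on $I_0\times I_0$. Hence it is aperiodic and $I_0$ is a small set. An irreducible aperiodic chain with such a geometric drift towards a small set is geometrically ergodic \cite[Thm.\ 15.0.1]{meyn}.
\end{proof}

\end{document}
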